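# An elementary proof of the efficiency of jointly modeling endpoints in randomized controlled trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized controlled trials usually record several endpoints, yet the primary treatment effect is often estimated from one of them alone. Wolf, Koopmeiners and Vock (2025) showed that, when a one-factor structural equation model holds, its maximum likelihood estimator has asymptotic variance no larger than that of the difference in means. Their proof, like the classical arguments that apply to this problem, rests on the large sample theory of likelihoods or estimating equations. In this paper, we give a direct proof that uses no information matrix and no expansion of the score. One exact identity writes the difference between the two estimators as a sample mean plus negligible terms, and two moment calculations finish the argument. The proof also covers a null treatment effect and non-Gaussian errors, and it shows exactly when the gain is strict.

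## 1 Introduction

Randomized controlled trials (RCTs) often carry limited information about their primary endpoint, particularly within subgroups. Secondary endpoints measured on the same participants may supply more. It is therefore useful to understand when, and why, a joint model improves on the difference in means.

Recently, Wolf et al. (2025) proposed a structural equation model (SEM) in which treatment acts on all endpoints through one latent variable, and Wolf et al. (2026) added baseline covariates. The main theorem of the first paper (its Theorem 1) states that fitting a correct SEM cannot increase the asymptotic variance of the estimated treatment effect. Its proof applies $M$-estimation theory to quadratic estimating equations and then inverts a partitioned information matrix.

The inequality can also be deduced from results on nested models (Altham, 1984; Turčičová et al., 2017) or, most briefly, from the Cramér–Rao bound. All of these arguments begin with the theorem that the maximum likelihood estimator (MLE) is asymptotically normal with the inverse information as its covariance. That theorem does most of the work.

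We instead compute the difference between the two estimators. Once treatment is regarded as another indicator of the latent variable, this difference is proportional to a single residual covariance in a factor analysis. The likelihood equations determine that residual to first order. The central limit theorem is then needed only for ordinary sample means.

Section 2 defines the estimators and states the results. Section 3 compares the argument with earlier work. The complete proof of the theorem is in Appendices A and B, and Appendices C and D prove two complementary results.

## 2 Joint Models for the Endpoints

### 2.1 Notation and Preliminaries

We observe $n$ independent copies of $(A,Y)$, where $A\in\{0,1\}$ is the treatment and $Y=(Y_1,\dots,Y_P)^T$ holds $P\ge3$ endpoints. Let $\pi=\Pr(A=1)\in(0,1)$ and $s=\pi(1-\pi)$. The target is
$$\tau_1=\mathrm E(Y_1\mid A=1)-\mathrm E(Y_1\mid A=0).$$
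We write $\operatorname{AVar}(\hat\tau)$ for the variance of the limiting distribution of $\sqrt n(\hat\tau-\tau_1)$.

Let $X=(X_0,\dots,X_P)^T$ be the vector $(A,Y^T)^T$ minus its expectation, so that index $0$ refers to treatment. Its covariance matrix is $\Sigma$, and its sample covariance matrix, with divisor $n$, is $S$. A bar denotes a sample mean, and $e_0,\dots,e_P$ are the coordinate vectors.

### 2.2 Saturated Mean Model

With unrestricted means and covariance, the Gaussian MLE of $\tau_1$ is the difference in arm means. Equivalently, it is the least squares slope of $Y_1$ on $A$:
$$\hat\tau_{\rm Saturated}=S_{01}/S_{00}. \tag{1}$$

### 2.3 Structural Equation Model

The SEM specifies
$$Y\mid A\sim N\{\nu+\gamma\lambda A,\ \operatorname{diag}(\theta_1,\dots,\theta_P)+\lambda\lambda^T\},\qquad \theta_p>0 .$$
We may therefore write
$$Y_p=\nu_p+\lambda_p\eta+\epsilon_p,\qquad \eta=\gamma A+\zeta, \tag{2}$$
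where $A,\zeta,\epsilon_1,\dots,\epsilon_P$ are independent, $\zeta\sim N(0,1)$ and $\epsilon_p\sim N(0,\theta_p)$. Here $\tau_1=\gamma\lambda_1$, and its MLE is $\hat\tau_{\rm SEM}=\hat\gamma\hat\lambda_1$.

Regressing $A$ on $\eta$ puts treatment on the same footing as the endpoints. Set
$$c=\sqrt{1+s\gamma^2},\qquad f=(\eta-\mathrm E\eta)/c,\qquad b=(s\gamma/c,\ c\lambda^T)^T,\qquad \epsilon_0=X_0-b_0f .$$
Then $\operatorname{Var}f=1$ and $\mathrm E(X_0f)=b_0$. Hence $\epsilon_0$ is uncorrelated with $f$, and
$$\theta_0:=\operatorname{Var}\epsilon_0=\mathrm E(X_0\epsilon_0)=s/c^2 .$$
With $\epsilon=(\epsilon_0,\dots,\epsilon_P)^T$ and $D=\operatorname{diag}(\theta_0,\dots,\theta_P)$, we obtain
$$X=bf+\epsilon,\qquad \Sigma=bb^T+D. \tag{3}$$
The errors $\epsilon_0,\dots,\epsilon_P$ are independent, because $\epsilon_0$ is a function of $(A,\zeta)$.

The SEM is *identified*, up to the sign of $(\gamma,\lambda)$, exactly when at least three of $\gamma,\lambda_1,\dots,\lambda_P$ are nonzero. In that case Equation (A.2) below recovers the parameters. Otherwise $b$ can be varied without changing the off-diagonal entries of $bb^T$, and $D$ absorbs the change on the diagonal.

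Identification is implicit in Wolf et al. (2025). Their proof uses $\gamma^{-2}$ as a parameter, and the information matrix it inverts is nonsingular only if two of the loadings are also nonzero.

### 2.4 Theoretical Large Sample Results

The first result is the efficiency theorem of Wolf et al. (2025). The reason behind it is that the SEM forces certain quadratic functions of the data to have mean zero. To first order, the MLE subtracts from the difference in means its regression on those functions.

**Theorem 1 (Efficiency of the SEM Estimator).** *Suppose that the SEM is correctly specified and identified. Then $\sqrt n(\hat\tau_{\rm SEM}-\tau_1)$ and $\sqrt n(\hat\tau_{\rm Saturated}-\tau_1)$ are asymptotically normal with mean zero, and*
$$\operatorname{AVar}(\hat\tau_{\rm SEM})\le\operatorname{AVar}(\hat\tau_{\rm Saturated}).$$

The proof shows that the two estimation errors are $\bar U/s$ for the saturated estimator and $(\bar U-\bar Q)/s$ for the SEM, to first order. Here $Q$ is a linear combination of the products $\epsilon_j\epsilon_k$ with $j<k$. Independence of the errors gives $\operatorname{Cov}(U,Q)=\operatorname{Var}Q$, so subtracting $Q$ removes variance.

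The same calculation measures the gain, and it never uses normality of the data.

**Corollary 2 (Size of the Efficiency Gain).** *Under the conditions of Theorem 1,*
$$\operatorname{AVar}(\hat\tau_{\rm Saturated})-\operatorname{AVar}(\hat\tau_{\rm SEM})=\frac{\kappa\,\theta_1}{s(1+s\gamma^2)},$$
*where $\kappa\in[0,1]$ is given by (C.1). The gain is positive if and only if at least two of $\lambda_2,\dots,\lambda_P$ are nonzero.*

*Theorem 1 and these conclusions remain true for the same estimators if $\zeta$ and the $\epsilon_p$ in (2) are non-Gaussian with the stated means and variances and finite fourth moments. They also hold for fixed treatment assignments with $\bar A=\pi+O(n^{-1/2})$.*

Finally, the identification hypothesis cannot simply be deleted. In the following unidentified example we maximize over $\theta_p\ge0$, which ensures that the MLE exists.

**Proposition 3 (Failure Without Identification).** *Let $P=3$ and $\rho=\sqrt{24/25}$. Take $\gamma=\lambda_3=0$, $\lambda_1=\lambda_2=\sqrt\rho$, $\theta_1=\theta_2=1-\rho$ and $\theta_3=1$. Then $\sqrt n\,\hat\tau_{\rm SEM}$ has a limiting distribution with mean zero, and*
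$$\operatorname{AVar}(\hat\tau_{\rm SEM})\ge1.056\operatorname{AVar}(\hat\tau_{\rm Saturated}).$$

## 3 Discussion

We proved the efficiency of the SEM estimator directly from its definition. The shortest earlier argument we know applies the Cramér–Rao bound to the unbiased difference in means and quotes the theorem that the MLE attains the bound asymptotically. As a pair of citations it takes fewer lines than our proof, but those citations contain the efficiency claim itself.

Written out, that argument needs consistency, nonsingularity of the information, an expansion of the score with control of the Hessian, the information identity, the delta method and the information inequality. Our proof keeps only the consistency step, which is Lemma A(i). It replaces the rest with a change of parameters, the likelihood equations, the identity (B.2) and two moments. It also applies when the Gaussian likelihood is wrong, where the Cramér–Rao argument is unavailable.

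The ingredients come from the factor analysis literature. The SEM is the single-cause case of the model of Jöreskog and Goldberger (1975), and treating a single cause as an indicator is a familiar model equivalence. The likelihood equations go back to Lawley (1940), and the identification condition to Anderson and Rubin (1956). Appendix D follows the tangent cone method of Chernoff (1954), which Drton (2009) applied to likelihood ratio tests at these same singular points.

The closest earlier result is that of Lord and Wingersky (1971). They derived explicit asymptotic covariances for the one-factor MLE and a formula for the precision gained in estimating a covariance. The variance formula in Corollary 2 is a counterpart of theirs for an RCT. The idea that independence of the errors can replace normality appears in Anderson and Amemiya (1988) and Amemiya and Anderson (1990). The relation $\operatorname{Cov}(U,Q)=\operatorname{Var}Q$ is the one that Hausman (1978) deduces from efficiency, whereas we verify it directly and deduce the variance comparison from it. Our contribution is the short route through (B.2).

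The variance formula agrees with the simulations of Wolf et al. (2025). For $\pi=\gamma=0.5$, $\lambda=(0.5,0.7,0.6)^T$ and unit within-arm variances, it gives $\kappa\approx0.77$ and a variance ratio of about $0.46$. At $n=250$ this predicts power of about 83%, and they report about 85%.

Like the original theorem, our result concerns numerical endpoints with a correct one-factor structure. We do not treat categorical endpoints or the separate theorem of Wolf et al. (2025) on model averaging.

## A Likelihood Maximization under the SEM

Multiply the SEM likelihood by the likelihood that the treatment indicators would have as a $N(\pi,s)$ sample, treating $\pi$ and $s$ as unrelated free parameters. This is only an algebraic device. It leaves the SEM estimates unchanged and gives $\hat s=S_{00}$.

The product is a Gaussian likelihood for $(A,Y)$ with a free mean and a covariance of the form (3). Every pair $(b,\theta_0)$ with $\theta_0>0$ occurs: take $s=b_0^2+\theta_0$, $c^2=s/\theta_0$, $\gamma=cb_0/s$ and $\lambda_p=b_p/c$. The fitted covariance $\hat\Sigma=\hat b\hat b^T+\hat D$ therefore minimizes
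$$K(\Gamma)=\operatorname{tr}(\Gamma^{-1}S)-\log\det(\Gamma^{-1}S)-(P+1)$$
over $\mathcal F=\{\beta\beta^T+\Psi:\ \Psi\text{ diagonal and positive definite}\}$.

Let $R=S-\hat\Sigma$. Since $\hat\Sigma_{01}=\hat s\hat\gamma\hat\lambda_1$,
$$\hat\tau_{\rm SEM}=(S_{01}-R_{01})/S_{00}. \tag{A.1}$$

**Lemma A.** *If the SEM is correct and identified, a minimizer exists with probability tending to one. For any minimizer, with the sign of $\hat b$ suitably chosen:*

*(i) $\hat b-b$, $\hat D-D$ and $R$ are $O_p(n^{-1/2})$;*

*(ii) $R$ has zero diagonal, and $R\hat D^{-1}\hat b=0$.*

*Proof.* (i) We have $K(\Gamma)=\sum_j(t_j-1-\log t_j)$, where the $t_j$ are the eigenvalues of $S^{1/2}\Gamma^{-1}S^{1/2}$. The function $t-1-\log t$ is comparable to $(t-1)^2$ on $[1/2,2]$ and exceeds a positive constant elsewhere. Since $S-\Sigma=O_p(n^{-1/2})$, we get $K(\Sigma)=O_p(n^{-1})$. Consequently the whole set $\{\Gamma:K(\Gamma)\le K(\Sigma)\}$ lies within $O_p(n^{-1/2})$ of $\Sigma$.

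Choose distinct $j,k,l$ with $b_jb_kb_l\ne0$. For $\Gamma=\beta\beta^T+\Psi\in\mathcal F$ near $\Sigma$, choose the sign of $\beta$ so that $\beta_jb_j>0$. Then
$$\beta_j^2=\Gamma_{jk}\Gamma_{jl}/\Gamma_{kl},\qquad \beta_m=\Gamma_{jm}/\beta_j\quad(m\ne j),\qquad \Psi=\Gamma-\beta\beta^T. \tag{A.2}$$
On a small closed ball about $\Sigma$, these formulas make $(\beta,\Psi)$ a Lipschitz function of $\Gamma$, with $\Psi$ close to $D$. Thus $\mathcal F$ meets the ball in a compact set. Together with the previous paragraph, this gives both existence and the rates.

(ii) The differential of $K$ at $\hat\Sigma$ is $-\operatorname{tr}(G\,d\Gamma)$, where $G=\hat\Sigma^{-1}R\hat\Sigma^{-1}$. Varying $\beta$ gives $G\hat b=0$, and varying $\Psi$ shows that $G$ has zero diagonal. Hence $R=\hat\Sigma G\hat\Sigma=\hat DG\hat D$, and both claims follow. ∎

## B Proof of Theorem 1

Give the symmetric matrices the inner product $\langle B,B'\rangle=\operatorname{tr}(BDB'D)$, with norm $\|\cdot\|$. Put $w=D^{-1}b$ and $\hat w=\hat D^{-1}\hat b$. The matrices $wx^T+xw^T+\Delta$, with $x$ a vector and $\Delta$ diagonal, form a subspace. Because $\langle N,wx^T+xw^T\rangle=2x^TDNb$, its orthogonal complement is
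$$\mathcal N=\{N:\ Nb=0,\ N\text{ has zero diagonal}\}.$$
Decompose $J=(e_0e_1^T+e_1e_0^T)/2$ accordingly:
$$J=M+wx^T+xw^T+\Delta,\qquad M\in\mathcal N .$$
All of these quantities are nonrandom, and orthogonality gives
$$\|M\|^2=\langle J,M\rangle=\theta_0\theta_1M_{01}. \tag{B.1}$$

**The difference between the estimators.** By Lemma A(ii), $\operatorname{tr}(\Delta R)=0$ and $R\hat w=0$. Since $M\in\mathcal N$, we also have $\operatorname{tr}(M\hat\Sigma)=(\hat b-b)^TM(\hat b-b)$. Therefore, exactly,
$$R_{01}=\operatorname{tr}(JR)=\operatorname{tr}(MS)-(\hat b-b)^TM(\hat b-b)+2x^TR(w-\hat w). \tag{B.2}$$
The last two terms are $O_p(n^{-1})$ by Lemma A(i).

Using (2), (3) and $Mb=0$, define the mean-zero variables
$$U=X_0(X_1-\tau_1X_0)=X_0(\lambda_1\zeta+\epsilon_1),\qquad Q=X^TMX=2\sum_{j<k}M_{jk}\epsilon_j\epsilon_k .$$
Since $S=\overline{XX^T}+O_p(n^{-1})$, Equations (1), (A.1) and (B.2) give
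$$
\begin{aligned}
S_{00}(\hat\tau_{\rm Saturated}-\tau_1)&=\bar U+O_p(n^{-1}),\\
S_{00}(\hat\tau_{\rm SEM}-\tau_1)&=\bar U-\bar Q+O_p(n^{-1}).
\end{aligned}
$$
Now $S_{00}\to s$ in probability. By the central limit theorem, both estimators have centered normal limits, with variances $\operatorname{Var}(U)/s^2$ and $\operatorname{Var}(U-Q)/s^2$ respectively.

**Two moments.** The products $\epsilon_j\epsilon_k$ with $j<k$ are uncorrelated and have variances $\theta_j\theta_k$. Hence
$$\operatorname{Var}Q=4\sum_{j<k}M_{jk}^2\theta_j\theta_k=2\|M\|^2 .$$
If $j<k$ and $k\ge2$, then $\epsilon_k$ is independent of $(U,\epsilon_j)$, so $\mathrm E(U\epsilon_j\epsilon_k)=0$. For the one remaining pair, $\mathrm E(U\epsilon_0\epsilon_1)=\mathrm E(X_0\epsilon_0)\,\theta_1=\theta_0\theta_1$. By (B.1),
$$\operatorname{Cov}(U,Q)=2\theta_0\theta_1M_{01}=2\|M\|^2 .$$
It follows that
$$\operatorname{Var}(U-Q)=\operatorname{Var}U-2\|M\|^2\le\operatorname{Var}U. \qquad ∎$$

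## C Proof of Corollary 2

By Appendix B, the gain is $2\|M\|^2/s^2$. Since $\|J\|^2=\theta_0\theta_1/2$ and $\theta_0=s/(1+s\gamma^2)$, the stated formula holds with
$$\kappa=\|M\|^2/\|J\|^2\in[0,1]. \tag{C.1}$$

Suppose that $b_kb_l\neq0$ for distinct $k,l\ge2$. The vectors $u=b_ke_0-b_0e_k$ and $v=b_le_1-b_1e_l$ satisfy $u^Tb=v^Tb=0$ and have disjoint supports. Thus $N=uv^T+vu^T$ belongs to $\mathcal N$, and
$$\langle M,N\rangle=\langle J,N\rangle=\theta_0\theta_1b_kb_l\ne0 .$$
Hence $M\ne0$.

Otherwise, identification forces the support of $b$ to be $\{0,1,k\}$ for a single $k\geq2$. Then
$$2b_0b_1M_{01}=b_0(Mb)_0+b_1(Mb)_1-b_k(Mb)_k=0,$$
and (B.1) gives $M=0$.

Apart from the structure (2), Appendices A and B use only that $\bar X$ and $S-\Sigma$ are $O_p(n^{-1/2})$ and that $(\bar U,\bar Q)$ obeys the central limit theorem. Finite fourth moments suffice for these facts. For fixed assignments with $\bar A=\pi+O(n^{-1/2})$, the same rates hold. Moreover, $U$ and $Q$ have mean zero within each arm, so the central limit theorem applied arm by arm gives the same limits. ∎

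## D Proof of Proposition 3

Divide $A$ by $\sqrt s$, which rescales both estimators equally. Then $\Sigma$ has unit diagonal, and its only nonzero off-diagonal entries are $\Sigma_{12}=\Sigma_{21}=\rho$. Let $V$ be its block on the indices $\{1,2\}$.

Allowing $\Psi\ge0$ makes $\mathcal F$ closed. Near $\Sigma$ we still have $\Psi_{00}>0$, because $\beta_0^2=\Gamma_{01}\Gamma_{02}/\Gamma_{12}$ is small. The first paragraph of the proof of Lemma A does not use identification. It shows that, with probability tending to one, a minimizer exists and satisfies (A.1), and that $H_n=\sqrt n(\hat\Sigma-\Sigma)$ is tight. With $Z_n=\sqrt n(S-\Sigma)$, which converges in distribution to a Gaussian matrix $Z$, we have uniformly for bounded $H$
$$nK(\Sigma+H/\sqrt n)=\tfrac12\operatorname{tr}\big[\{\Sigma^{-1}(Z_n-H)\}^2\big]+o_p(1). \tag{D.1}$$

**The limiting constraint set.** Suppose that $\Gamma_n\in\mathcal F$ and $\sqrt n(\Gamma_n-\Sigma)\to H$ along a subsequence. Then $\beta_1\beta_2\to\rho$ and $\beta_1^2,\beta_2^2\le1+o(1)$, so $\beta_0,\beta_3=O(n^{-1/2})$. Therefore $H_{03}=0$, and the block $C$ of $H$ with rows $1,2$ and columns $0,3$ has the form
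$$C=uv^T,\qquad u_1u_2=\rho,\quad 0<u_1,u_2\le1 .$$

Conversely, every symmetric $H$ of this form with $u_1,u_2<1$ is such a limit along the full sequence. Take $\beta_1=u_1$, $\beta_2=(\rho+H_{12}/\sqrt n)/u_1$ and $(\beta_0,\beta_3)=v^T/\sqrt n$, and choose $\Psi$ to match the diagonal. These matrices are dense in the set just described. By (D.1), in every subsequential limit $(Z,H)$ of $(Z_n,H_n)$, the matrix $H$ minimizes $\operatorname{tr}[\{\Sigma^{-1}(Z-H)\}^2]$ over that set.

**The limiting estimator.** The criterion separates over blocks. If $Z_C$ is the block of $Z$ corresponding to $C$, then $W=V^{-1/2}Z_C$ has independent standard normal entries. The block $C$ minimizes the Frobenius norm of $W-V^{-1/2}C$.

The columns $a_1,a_2$ of $V^{1/2}$ are unit vectors with $a_1^Ta_2=\rho$. As $u$ runs from $(1,\rho)^T$ to $(\rho,1)^T$, the direction of $V^{-1/2}u$ traces the short arc from $a_1$ to $a_2$. Hence $V^{-1/2}C=aa^TW$, where the unit vector $a$ maximizes the Euclidean length $|W^Ta|$ on this arc. The maximizer is unique unless $|W^Ta_1|=|W^Ta_2|$, an event of probability zero. On the present scale, therefore,
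$$\sqrt n\,\hat\tau_{\rm SEM}\xrightarrow{d}T=(a_1^Ta)(W^Ta)_1,\qquad \sqrt n\,\hat\tau_{\rm Saturated}\xrightarrow{d}N(0,1).$$

**Its variance.** Negating $W$ or exchanging its columns leaves both $a$ and the law of $W$ unchanged. Since $a_1^Ta\ge\rho$, we obtain $\mathrm ET=0$ and
$$\mathrm ET^2=\tfrac12\,\mathrm E\{(a_1^Ta)^2|W^Ta|^2\}\ge\tfrac12\rho^2\,\mathrm E\max_{j=1,2}|W^Ta_j|^2 .$$

Each $|W^Ta_j|^2$ has mean $2$. The matrix $a_1a_1^T-a_2a_2^T$ has eigenvalues $\pm\sqrt{1-\rho^2}$. Thus $|W^Ta_1|^2-|W^Ta_2|^2$ is $\sqrt{1-\rho^2}$ times a difference of two independent $\chi^2_2$ variables, and such a difference has mean absolute value $2$. The expected maximum is therefore $2+\sqrt{1-\rho^2}=2.2$, and
$$\mathrm ET^2\ge\tfrac12\cdot\tfrac{24}{25}\cdot2.2=1.056 . \qquad ∎$$
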